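# EXPONENTIAL-TIME HARDNESS OF MIXED EQUILIBRIA FOR TWO-GENERATOR MARKETS WITH SHARED EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies a standard equilibrium program with equilibrium constraints (EPEC), in which two Cournot generators anticipate the dispatch of a lossless direct current network. Each generator chooses one number, and a mixed equilibrium always exists. We show that a market of polynomial size can simulate any bimatrix game with exponentially many strategies whose payoffs are given by a Boolean circuit. Linear demands, linear costs and a series-parallel network suffice. It follows that estimating the expected output of a generator in some mixed equilibrium, to within 10% of its capacity, is EXP-hard. Deciding whether some mixed equilibrium has low expected output is NEXP-hard, and a gap version is NEXP-complete. Hence, unconditionally, the first problem has no polynomial-time algorithm and the second has no polynomial-time reformulation as a linear complementarity or mixed-integer linear system. These are worst-case results for rational data written in binary.

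**Key words:** *EPEC, electricity market, mixed equilibrium, circuit game, computational complexity*

**Mathematics Subject Classification:** *90C33, 90C60, 91A10, 91A65*

## 1 Introduction

Consider a connected power network with generators at nodes 1 and 2. Node $v$ has inverse demand $a_v-b_vd_v$, where $a_v,b_v>0$. The line joining $v$ and $v'$ has susceptance $s_{vv'}>0$ and limit $K_{vv'}>0$. Given the outputs $q=(q_1,q_2)\ge0$, with $q_v:=0$ at the other nodes, a system operator chooses demands $d$ and phase angles $\vartheta$ by solving

$$\begin{array}{ll}\max & \sum_v\big(a_vd_v-\tfrac12b_vd_v^2\big)\\ \text{s.t.} & q_v-d_v=\sum_{v'}s_{vv'}(\vartheta_v-\vartheta_{v'}),\quad d_v\ge0\quad\text{for each node},\\ & |s_{vv'}(\vartheta_v-\vartheta_{v'})|\le K_{vv'}\quad\text{for each line}.\end{array}\tag{1.1}$$

The optimal demand $d(q)$ is unique and determines the prices $p_k(q):=a_k-b_kd_k(q)$. Generator $k\in\{1,2\}$, with cost coefficients $\alpha_k,\beta_k\ge0$, solves

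$$\max_{0\le q_k\le\bar q_k}\ \pi_k(q):=q_kp_k(q)-\alpha_kq_k-\beta_kq_k^2.\tag{1.2}$$

We call (1.1)–(1.2) a *market*. When (1.1) is replaced by its optimality conditions, the market becomes an EPEC with shared equilibrium constraints. It is the application treated on three nodes by Guo and Lin [9, Section 4]; see also [11, 19].

Numerical methods for EPECs mostly solve stationarity systems [9, 11, 14]. In particular, Guo and Lin write the C-, M- and S-stationarity systems as constrained equations and obtain superlinear convergence under an error bound. Under suitable convexity assumptions, stationary points are equilibria [10]. In the market above they need not be, and a single limited line can rule out every pure equilibrium [1]. Mixed equilibria, however, always exist [8]. It is therefore natural to ask whether they too can be computed efficiently, or at least described by a system of moderate size.

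The closest complexity result for EPECs is due to Carvalho et al. [3]. They prove that deciding the existence of an equilibrium is $\Sigma_2^p$-hard when the leaders have many variables and separate followers. Kapron and Samieefar [12] prove PPAD-completeness for relaxed multi-leader-follower games. Neither kind of result excludes a polynomial-time algorithm without an unproved hypothesis. Hardness for exponential time is known for games whose payoffs are arbitrary Boolean circuits [6, 18]. A market is much more rigid than such a game: each player has one variable, and the payoffs are dictated by Kirchhoff's laws and welfare maximization.

The purpose of this paper is to show that markets are nevertheless as hard as two-player circuit games (Theorem 2.5). The idea is that a probability distribution on an interval can store an exponentially long table, and that a few congestible lines let the rival test a linear relation at every position of this table. We deduce two results.

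- Estimating the expected output of generator 2 in *any one* mixed equilibrium, to within 10% of its capacity, is EXP-hard (Theorem 4.2).
- Deciding whether this expected output is at most 51% of capacity in *some* mixed equilibrium is NEXP-hard (Theorem 4.3). The same question for C-, M- or S-stationary points lies in NP.

To our knowledge, these are the first unconditional superpolynomial lower bounds for this market model. Our instances have polynomial encoding length, but their data range over exponentially different scales.

We use the following notation. All data are rational and written in binary, and the *size* of an input is its encoding length. EXP and NEXP are the classes of problems decidable in deterministic and nondeterministic time $2^{\mathrm{poly}(\mathrm{size})}$. The time hierarchy theorems give $\mathrm P\ne\mathrm{EXP}$ and $\mathrm{NP}\ne\mathrm{NEXP}$. We put $t_+:=\max\{t,0\}$. Piecewise linear functions are continuous and are given by a list of their pieces. A graph is *series-parallel* if it has no $K_4$ minor. A payoff evaluated at probability measures means its expectation.

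## 2 Equilibria and Reformulations

Problem (1.1) is feasible for every $q\ge0$, since we may take $d_v=q_v$ and $\vartheta=0$. After the angles are eliminated, it is a strictly concave quadratic program. Thus $d(q)$ is continuous and piecewise affine, and it can be evaluated in polynomial time [13]. Each affine piece solves a linear system of polynomial size. Hence the profits and their Lipschitz constants are bounded by $2^{\mathrm{poly}(\mathrm{size})}$.

**Definition 2.1.** Let $\mu_k$ be a probability measure on $[0,\bar q_k]$. The pair $\mu=(\mu_1,\mu_2)$ is an *$\varepsilon$-equilibrium* if neither generator can raise its expected profit by more than $\varepsilon$ by changing its own measure. It is an *equilibrium* if this holds with $\varepsilon=0$. Its *load factor* is

$$\Lambda(\mu):=\frac1{\bar q_2}\int q_2\,d\mu_2 .$$

**Definition 2.2.** A *circuit game* is a pair of matrices $R,C\in[0,1]^{m\times m}$, where $m=2^n\ge2$, given by a Boolean circuit that maps $i,j\in\{0,\dots,m-1\}$ to the finite binary expansions of $R_{ij}$ and $C_{ij}$. Let $I$ and $J$ be nonempty sets of rows and columns. A pair $(x,y)$ of probability vectors is a *$\delta$-equilibrium relative to $(I,J)$* if

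$$(Ry)_i\le x^TRy+\delta\quad(i\in I),\qquad (x^TC)_j\le x^TCy+\delta\quad(j\in J).$$

It is a *$\delta$-equilibrium* if this holds for all rows and columns.

**Definition 2.3.** Let $0<\tau<1$. The pair $(I,J)$ is *$(\tau,\delta)$-stable* if every $\delta$-equilibrium relative to $(I,J)$ with $\sum_{i\notin I}x_i\le\tau$ and $\sum_{j\notin J}y_j\le\tau$ satisfies both inequalities strictly.

For example, a strict pure equilibrium gives a stable pair when $\tau$ is small and $\delta$ is much smaller.

A market can be reformulated as a circuit game by discretization.

**Proposition 2.4.** *Given a market and $\varepsilon>0$, one can compute in polynomial time a number $\delta>0$ and a circuit game, whose strategies are grid points of $[0,\bar q_1]$ and $[0,\bar q_2]$, such that every $\delta$-equilibrium of the game is an $\varepsilon$-equilibrium of the market.*

*Proof.* Take grids of $2^n$ points, with $n$ polynomially bounded, such that rounding one output changes each profit by at most $\varepsilon/8$. Compute the profits on the grid with error at most $\varepsilon/8$. An $\varepsilon/2$-equilibrium of this game is an $\varepsilon$-equilibrium of the market. It remains to scale the payoffs into $[0,1]$. □

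Our main result is the converse. It shows that this exponential discretization is, in the worst case, no harder than the market itself.

**Theorem 2.5.** *Given a circuit game $(R,C)$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a rational $\varepsilon>0$ and a market with a series-parallel network and $\beta_1=\beta_2=0$ for which the following holds.*

*For $k=1,2$ there are nonnegative piecewise linear functions $\chi^k_0,\dots,\chi^k_{m-1}$, positive on pairwise disjoint sets and each computable in polynomial time. Call $(\int\chi_i^k\,d\mu_k)_{i}$ the weight vector of $\mu_k$.*

(i) *In every $\varepsilon$-equilibrium $\mu$, both weight vectors are nonzero. Their normalizations $(x,y)$ form a $\delta$-equilibrium of $(R,C)$, and*

$$\Big|\Lambda(\mu)-\frac12-\frac{y_0}4\Big|\le\delta.\tag{2.1}$$

(ii) *If $(I,J)$ is $(\tau,\delta)$-stable, then the market has an exact equilibrium with $\sum_{i\notin I}x_i<\tau$ and $\sum_{j\notin J}y_j<\tau$.*

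## 3 Markets for Circuit Games

We prove Theorem 2.5 in three stages. First we express the circuit by linear inequalities between translates of measures. Then we turn these inequalities into a game. Finally we realize this game by a network.

Put $N:=m^2$ and

$$Z_{ij}:=\frac{1+R_{ij}-C_{ij}}8,\qquad S_{ij}:=\frac{3+R_{ij}+C_{ij}}8 .$$

These numbers lie in $[0,1)$, and

$$4(S_{ij}+Z_{ij})=2+R_{ij},\qquad 4(S_{ij}-Z_{ij})=1+C_{ij}.\tag{3.1}$$

An *array* is a function $f:\mathbb Z\to[0,1]$ that vanishes outside $(-N,N)$. We write $(T^ef)(z):=f(z-e)$, and $\mathbf 1$ for the indicator of $\{0,\dots,N-1\}$. A new array $f_a$ may be formed from earlier arrays $f_{a'},f_{a''}$ by two rules:

(L) $f_a=c\,T^ef_{a'}+c'\,T^{e'}f_{a''}$, with rationals $|c|,|c'|\le1$ and integers $|e|,|e'|\le N$;

(P) $f_a=f_{a'}f_{a''}$, where $f_{a'},f_{a''}\le\mathbf 1$, the array $f_{a''}$ takes only the values 0 and 1, and $\mathbf 1$ is one of the earlier arrays.

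The next lemma evaluates the circuit on all inputs at once, in the manner of vector machines [17].

**Lemma 3.1.** *One can construct in polynomial time a list of instructions which, for every probability vector $x$, produces arrays $f_0^x,\dots,f_r^x$ with the following properties. The arrays $f_0^x$ and $f_n^x$ are the indicators of $\{0\}$ and $\{im:0\le i<m\}$. The array $f_{n+1}^x$ equals $x_i$ at $im$ and zero elsewhere. Every array except $f_0^x$ and $f_{n+1}^x$ is obtained by* (L) *or* (P). *Finally,*

$$f^x_{r-1}(j)=(x^TZ)_j,\qquad f^x_r(m-1-j)=(x^TS)_j,\qquad 0\le j<m.\tag{3.2}$$

*Proof.* Identify $(i,j)$ with the $2n$-digit binary integer $im+j$. For a set $\mathcal D$ of digit positions, $\prod_{l\in\mathcal D}(1+T^{2^l})f_0^x$ is the indicator of the integers whose nonzero digits lie in $\mathcal D$. It is obtained by $|\mathcal D|$ applications of (L). This gives $f_n^x$, the array $\mathbf 1$ and, after a shift, the truth table of each input digit. Negation is $f\mapsto\mathbf 1-f$ and conjunction is (P). Thus we obtain the truth tables of all binary digits of $Z_{ij}$ and $S_{i,m-1-j}$.

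The array $\prod_{l<n}(1+T^{2^l})f^x_{n+1}$ equals $x_i$ at $im+j$. Multiply it by the digit tables of $Z$ and add the results with their binary weights. This gives the array with entries $x_iZ_{ij}$. Now apply

$$\prod_{l=n}^{2n-1}(1+T^{-2^l})=\sum_{i=0}^{m-1}T^{-im}.$$

The value at $j$ is $(x^TZ)_j$. Every intermediate entry is at most $\sum_ix_i=1$, and all supports lie in $(-N,N)$. The matrix $(S_{i,m-1-j})$ is treated in the same way, and the two results are copied to the end of the list. □

We next replace the arrays by unknown finite nonnegative measures $\sigma=(\sigma_0,\dots,\sigma_r)$. The measure $\sigma_0$ is carried by $\{0\}$ and the others by $[-N,N]$. Put

$$h(t):=(1-2|t|)_+,\qquad \hat\sigma_a(t):=\int h(s-t)\,d\sigma_a(s).$$

We identify an array $f$ with the measure that has mass $f(z)$ at $z$. Then

$$\hat f(t)=h(z-t)f(z),\quad\text{where $z$ is an integer nearest to }t.\tag{3.3}$$

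The following inequalities, required for all $t\in\Re$, are called *tests*:

$$\pm(\sigma_0(\Re)-1)\le0,\qquad\pm(\sigma_{n+1}(\Re)-1)\le0,\qquad\hat\sigma_{n+1}(t)-\hat\sigma_n(t)\le0;\tag{3.4}$$

for each instruction (L),

$$\pm\big(\hat\sigma_a(t)-c\,\hat\sigma_{a'}(t-e)-c'\hat\sigma_{a''}(t-e')\big)\le0;\tag{3.5}$$

and for each instruction (P), McCormick's inequalities [15]

$$\hat\sigma_a-\hat\sigma_{a'}\le0,\qquad\hat\sigma_a-\hat\sigma_{a''}\le0,\qquad\hat\sigma_{a'}+\hat\sigma_{a''}-\hat\sigma_{\mathbf 1}-\hat\sigma_a\le0.\tag{3.6}$$

Here $\sigma_{\mathbf 1}$ is the unknown that corresponds to the array $\mathbf 1$.

Let $\omega(\sigma)\ge0$ be the largest left-hand side over all tests and all $t$. It is attained with $|t|\le3N$. By (3.3), $\omega(f^x)=0$ for every $x$. Conversely, we have an error bound.

**Lemma 3.2.** *Let $\kappa:=31N\cdot4^r$ and suppose that $\kappa\,\omega(\sigma)<1$. Then the vector $w:=(\hat\sigma_{n+1}(im))_{0\le i<m}$ is nonzero, and its normalization $x$ satisfies*

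$$\sup_t|\hat\sigma_a(t)-\hat f_a^x(t)|\le\kappa\,\omega(\sigma),\qquad a=0,\dots,r.$$

*Proof.* Write $\omega=\omega(\sigma)$. Let $E_a$ be the maximum of $\omega$ and the errors with indices $0,\dots,a$. For $a\le n$ this does not involve $x$. By (3.4), $E_0=\omega$.

For an instruction (L), (3.5) gives $E_a\le3E_{a-1}$. For an instruction (P), fix $t$ and a nearest integer $z$. We consider two cases.

(a) If $f_{a''}^x(z)=0$, then $\hat f^x_a(t)=0$ and $0\le\hat\sigma_a(t)\le\hat\sigma_{a''}(t)+\omega\le2E_{a-1}$.

(b) If $f^x_{a''}(z)=1$, then $\hat f^x_{a''}(t)=\hat{\mathbf 1}(t)$ and $\hat f^x_a(t)=\hat f^x_{a'}(t)$. The first and third tests in (3.6) bound the error by $4E_{a-1}$.

Thus $E_a\le4E_{a-1}$ for $a\ne n+1$.

It remains to treat $a=n+1$. The functions $h(\cdot-t)$ with $t\in\frac12\mathbb Z$ sum to one, and at most $4N+1$ of them are nonzero on $[-N,N]$. If such a $t$ is not one of the points $im$, then $\hat f^x_n(t)=0$, so $\hat\sigma_{n+1}(t)\le2E_n$ by (3.4). With $H(s):=\sum_ih(s-im)$ we get

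$$\Delta:=\int(1-H)\,d\sigma_{n+1}\le10NE_n .$$

Hence $|\sum_iw_i-1|\le\Delta+\omega<1$. So $w\ne0$ and $\sum_i|w_i-x_i|\le\Delta+\omega$. Moreover, for all $s$ and $t$,

$$\Big|h(s-t)-\sum_ih(s-im)h(im-t)\Big|\le2(1-H(s)).$$

This is clear if $H(s)=0$. Otherwise $1-H(s)=2|s-im|$ for one index $i$, and the bound follows because $0\le h\le1$ and $h$ is 2-Lipschitz. Integrating against $\sigma_{n+1}$, we obtain $E_{n+1}\le31NE_n$, since $3\Delta+\omega\le31NE_n$. □

We now define the games that a network will realize. In a *block game*, the pure strategies of player 1 form a finite disjoint union of compact intervals $\mathcal S_a$, and those of player 2 form such a union of intervals $\mathcal T_b$. These *blocks* may be single points, and $\mathcal T_0=\{0\}$. For $s\in\mathcal S_a$ and $t\in\mathcal T_b$ the payoffs are

$$u_1=\psi_{ab}(s+t)+\varphi_{ab}(s-t),\qquad u_2=\psi_{ab}(s+t)-\varphi_{ab}(s-t),\tag{3.7}$$

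where $\varphi_{ab}$ and $\psi_{ab}$ are piecewise linear. Set

$$\gamma:=\frac\delta{40},\qquad M:=2N(r+1),\qquad\Gamma:=\frac{136M\kappa}\gamma,\qquad P:=\frac{16M\Gamma+2}\gamma .$$

**Block Game:**

*Player 1.* The *active* blocks are $\mathcal S_0=\{0\}$, the intervals $\mathcal S_a=[-N,N]$ for $1\le a\le r$, and one point that holds unused mass. There is also one *idle* point. A probability measure $\nu$ on the active blocks defines $\sigma_a:=M\nu|_{\mathcal S_a}$. Since the arrays have total mass at most $M$, for every $x$ there is a measure $\nu^x$ with $\sigma=f^x$. We write $\nu^i$ when $x$ is the $i$-th unit vector.

*Player 2.* The *column* blocks are $\mathcal T_0=\{0\}$ and $\mathcal T_1=[\frac12,m-\frac12]$. There is also one *test* block $[-3N,3N]$ for each test.

*Payoffs.* Let $V$ be the left-hand side of the chosen test at the chosen point $t$. For $t$ in a column block, let

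$$g_1(\nu,t):=4\hat\sigma_r(m-1-t)+4\hat\sigma_{r-1}(t),\qquad g_2(\nu,t):=4\hat\sigma_r(m-1-t)-4\hat\sigma_{r-1}(t).$$

The payoff pairs are:

| | column | test |
|---|---|---|
| active | $(g_1+P,\ g_2-P)$ | $(-\Gamma V-P,\ \Gamma V+P)$ |
| idle | $(-P,\ P)$ | $(P,\ -P)$ |

We make a few remarks on this game. The quantities $V$ and $g_k$ are expectations under $\nu$, and they are bounded by $4M$ in absolute value. The term $\hat\sigma_r(m-1-t)$ has kernel $Mh(s+t-m+1)$ and is common to both players. Every other kernel depends on $s-t$ and enters the two payoffs with opposite signs. So the game has the form (3.7), and its size is polynomial. The terms $\pm P$ are the matching-pennies device used in [5] to make a player divide its probability between several tasks. By (3.1)–(3.3),

$$g_1(\nu^x,t)=\sum_jh(t-j)\big(2+(x^TR)_j\big),\qquad g_2(\nu^x,t)=\sum_jh(t-j)\big(1+(x^TC)_j\big).\tag{3.8}$$

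The *weight vector* of a mixed strategy of player 1 consists of the integrals of $h(s-im)$ over $\mathcal S_{n+1}$. For player 2 it consists of the integrals of $h(t-j)$ over the column blocks. Fix nonempty sets $I$ and $J$. We call a deviation *admissible* if the new weight vector is a multiple of the old one, or if it vanishes outside $I$ (for player 2, outside $J$).

**Lemma 3.3.** *Suppose that, at a pair of mixed strategies of the block game, no admissible deviation gains more than $\gamma$. Then both weight vectors are nonzero, and their normalizations $(x,y)$ form a $\delta$-equilibrium relative to $(I,J)$. Moreover, the probability of $\mathcal T_0$ differs from $y_0/2$ by at most $6\gamma$.*

*Proof.* Let $p$ be the probability of the active blocks and $p'$ that of the column blocks. The terms $\pm P$ give player 1 the amount $P(2p-1)(2p'-1)$, and they give player 2 its negative. Player 1 may deviate to the idle point or to $\nu^i$ with $i\in I$. Player 2 may deviate to a test or to a column $j\in J$. Taking the better option for each player and adding the two inequalities, we get

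$$P\big(|2p-1|+|2p'-1|\big)\le16M\Gamma+2\gamma .$$

Hence $|2p-1|+|2p'-1|\le\gamma$, and in particular $p,p'\in[\frac13,\frac23]$.

Let $\nu$ and $\rho$ be the conditional distributions on the active blocks and the column blocks. Let $\omega=\omega(\sigma)$ for the measures $\sigma$ defined by $\nu$, and let $\bar V$ be the conditional expectation of $V$. Player 2 may move all its test mass to a most violated test, so

$$p(1-p')\Gamma(\omega-\bar V)\le\gamma.$$

Player 1 may replace $\nu$ by $\nu^i$ with $i\in I$, which passes every test. Adding the two inequalities gives

$$pp'\big(g_1(\nu^i,\rho)-g_1(\nu,\rho)\big)+p(1-p')\Gamma\omega\le2\gamma.\tag{3.9}$$

Since $g_1(\nu^i,\rho)\ge0$ and $g_1(\nu,\rho)\le4M$, we have $\Gamma\omega\le18\gamma+16M\le17M$. Thus $\kappa\omega\le\gamma/8$. By Lemma 3.2, $x$ is well defined and

$$|g_k(\nu,t)-g_k(\nu^x,t)|\le\gamma,\qquad k=1,2.\tag{3.10}$$

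Let $\theta:=\sum_j\int h(t-j)\,d\rho\le1$. If replacing $\rho$ by $\rho'$ is admissible, then $pp'\ge\frac19$ and (3.10) give

$$g_2(\nu^x,\rho')\le g_2(\nu^x,\rho)+11\gamma.\tag{3.11}$$

Take for $\rho'$ a column $j\in J$. The left-hand side is at least 1, so $\theta>0$ and $y$ is well defined. By (3.8), $g_2(\nu^x,\rho)=\theta(1+x^TCy)$. Therefore

$$(x^TC)_j\le x^TCy+11\gamma,\qquad j\in J.$$

The choice $\rho'=y$ is also admissible, and (3.11) then gives $1-\theta\le11\gamma$. From (3.8)–(3.10) we obtain

$$\theta\big((Ry)_i-x^TRy\big)\le19\gamma,\qquad i\in I.$$

Since $\theta\ge\frac12$, the pair $(x,y)$ is a $\delta$-equilibrium relative to $(I,J)$. Finally, the probability of $\mathcal T_0$ is $p'\theta y_0$, and $|p'\theta-\frac12|\le6\gamma$. □

We turn to the network. Let $\mathcal N:=\{(1,0),(0,1),(1,1),(1,-1)\}$.

**Lemma 3.4.** *Let $\bar q\ge1$, $a_0>0$ and $\xi>0$. For finitely many $j$, let $c_j>0$ and $\ell_j(q)=n_j^Tq-e_j$ with $n_j\in\pm\mathcal N$. Put*

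$$\bar a:=a_0+1+\sum_jc_j\max_{[0,\bar q]^2}(\ell_j)_+ .$$

*One can construct in polynomial time a series-parallel network with demands such that, for $q\in[0,\bar q]^2$ and $k=1,2$, we have $p_k(q)\le\bar a$ and*

$$\Big|p_k(q)-\Big(a_0-q_1-q_2-\sum_jc_j(\ell_j(q))_+\,n_{jk}\Big)\Big|\le\xi\quad\text{whenever }q_1+q_2\ge1.\tag{3.12}$$

*Proof.* Let $\eta>0$ be small. In this proof, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(\mathrm{size})}$ and do not depend on $\eta$ or $q$. So an $\eta$ of polynomial size will suffice.

Take nodes $0,1,2,3$ and lines $\{1,3\}$, $\{2,3\}$, $\{3,0\}$ of susceptance 1. To the four vectors of $\mathcal N$ assign, in order, the pairs $(1,3)$, $(2,3)$, $(3,0)$, $(1,2)$. To their negatives assign the reversed pairs. If all power is consumed at node 0, the angle difference across the pair $(v_j,v_j')$ assigned to $n_j$ is $n_j^Tq$.

For each $j$ add a new node, called load $j$, and join it to $v_j$ and $v_j'$ by lines of susceptance $\eta$. The resulting graph is series-parallel. Put $Y:=2\bar q+\max_j|e_j|$ and $E:=2Y+1$. The demand coefficients $(a_v,b_v)$ are

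$$(a_0,1)\ \text{at node }0,\qquad(\bar a,\eta^{-2})\ \text{at nodes }1,2,3,\qquad(c_jE\eta^{-1},c_j\eta^{-2})\ \text{at load }j.$$

Clearly $p_k\le\bar a$. The line from $v_j$ to load $j$ has limit $\eta(E+e_j)/2$. All other lines have limit $3\bar q$. These latter limits never bind, since a flow induced by angles is acyclic and so carries at most $q_1+q_2$ on any line when $d\ge0$.

Write $d_v=\eta t_v$ for $v=1,2,3$ and $d_j=\eta(E+t_j)$ for the loads. The total balance determines $d_0$. Let $\Delta_j:=\vartheta_{v_j}-\vartheta_{v_j'}$. The flows into load $j$ from $v_j$ and $v_j'$ are $(d_j+\eta\Delta_j)/2$ and $(d_j-\eta\Delta_j)/2$. Substitute them into the balance equations of nodes $1,2,3$, with $\vartheta_0=0$. This perturbs a fixed nonsingular $3\times3$ system by $O(\eta)$. Hence

$$\Delta_j=n_j^Tq+\eta\,\varrho_j(q,t),$$

where $\varrho_j$ is affine with coefficients $O(1)$. For $v=1,2,3$, the variable $t_v$ enters only through the injection $q_v-\eta t_v$. Therefore

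$$\frac{\partial\Delta_j}{\partial t_v}=-\eta\big(n_{jv}+O(\eta)\big),\tag{3.13}$$

where $n_{j3}\in\{0,\pm1\}$.

Up to a constant, the objective of (1.1) is

$$a_0d_0-\tfrac12d_0^2+\sum_{v=1}^3\big(\eta\bar at_v-\tfrac12t_v^2\big)-\tfrac12\sum_jc_jt_j^2 .$$

Maximize it subject only to the upper limits on the flows from $v_j$ to load $j$, that is,

$$t_j+\Delta_j-e_j\le0.\tag{3.14}$$

The point with $t_v=0$ and $t_j=-Y-1$ satisfies (3.14). Comparison with it shows that the maximizer has $t=O(1)$. In particular, $d_0=q_1+q_2+O(\eta)$.

Let $\lambda_j\ge0$ be the multipliers of (3.14). Stationarity in $t_j$ reads

$$c_jt_j+\eta(a_0-d_0)+\lambda_j+\eta\sum_i\lambda_i\frac{\partial\varrho_i}{\partial t_j}=0 .$$

So $\lambda=O(1)$ and $\lambda_j=-c_jt_j+O(\eta)$. Complementarity now gives $\min\{-t_j,-t_j-\ell_j(q)\}=O(\eta)$, that is,

$$t_j=-(\ell_j(q))_++O(\eta).$$

By (3.13), stationarity in $t_v$ for $v=1,2,3$ gives

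$$\bar a-\frac{t_v}\eta=a_0-q_1-q_2-\sum_jc_j(\ell_j(q))_+\,n_{jv}+O(\eta).\tag{3.15}$$

It remains to check the omitted constraints when $q_1+q_2\ge1$. The right-hand side of (3.15) is less than $\bar a$, so $d_1,d_2,d_3>0$. Also $d_0>0$. By the choice of $E$, both $E+t_j$ and $E+t_j+\Delta_j$ are positive. Hence $d_j>0$, and the flow from $v_j$ to load $j$ is positive. Thus the maximizer solves (1.1). The left-hand side of (3.15) is the price at node $v$, which proves (3.12). □

**Lemma 3.5.** *Given a block game and $\xi\in(0,1)$, one can construct in polynomial time numbers $L,Q\ge1$ and $B$, and a series-parallel market with $\beta_k=0$ and $\bar q_k=2Q$, with the following properties. The blocks of player $k$ are translated to disjoint intervals with union $X_k$. The block $\mathcal T_0$ is placed at $2Q$ and all others lie in $[Q,(1+\xi)Q]$. There are functions $\tilde u_k$ on $[0,2Q]^2$, $L$-Lipschitz in each variable, such that $\tilde\pi_k:=\pi_k/Q-BQ$ satisfies*

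(a) $\tilde\pi_k(q)\le\tilde u_k(q)-4L\,\mathrm{dist}(q_k,X_k)+\xi$ *for all $q$;*

(b) $\tilde\pi_k(q)\ge\tilde u_k(q)-\xi$ *whenever $q_k\in X_k$;*

(c) $|\tilde u_k-u_k|\le\xi$ *on $X_1\times X_2$.*

*Proof.* Here $Q$ is large. The constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(\mathrm{size})}$ and do not depend on $Q$.

Let all blocks lie in $[-D,D]$ with $D\ge1$, and number the blocks of player 1 by $a=0,\dots,A-1$. Place $s\in\mathcal S_a$, and $t\in\mathcal T_b$ for $b\ge1$, at

$$q_1=Q+D+5Da+s,\qquad q_2=Q+D+5DAb+t.$$

These points lie in $[Q,Q+W]$ with $W=O(1)$. Each of the integers $a-Ab$ and $a+Ab$ determines $(a,b)$. Hence, for $Q\ge2W+1$, the ranges of $q_1-q_2$ on different pairs of blocks are at distance at least 1 from each other, including the pairs with $b=0$. The same is true of $q_1+q_2$.

We may therefore define $\varphi(q_1-q_2)$ and $\psi(q_1+q_2)$ separately on each pair of blocks. For $b\ge1$ we use the values $\varphi_{ab}(s-t)$ and $\psi_{ab}(s+t)$. For $b=0$ we use $u_1/2-u_2/4$ and $u_1/2+u_2/4$. Extend $\varphi$ and $\psi$ affinely across the gaps and by constants outside. Their values, slopes and numbers of pieces are bounded independently of $Q$. Put

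$$\tilde u_k(q):=\frac{q_k}Q\big(\psi(q_1+q_2)\pm\varphi(q_1-q_2)\big),$$

where, here and below, the sign is $+$ for $k=1$ and $-$ for $k=2$. The factor $q_k/Q$ equals 2 on $\mathcal T_0$ and $1+O(1/Q)$ on the other blocks. Hence (c) holds for large $Q$. Choose $L\ge1$, independent of $Q$, that bounds $|\tilde u_k|$ and its Lipschitz constants.

We want the margin $p_k-\alpha_k$ to be close to

$$\hat p_k(q):=B\max\Big\{2Q-q_k,\ Q-\frac{q_k}4\Big\}-4L\,\mathrm{dist}(q_k,X_k)+\psi(q_1+q_2)\pm\varphi(q_1-q_2).$$

We first show that Lemma 3.4 applies. The first term equals

$$BQ-\frac B4q_k+\frac{3B}4\Big(\frac{4Q}3-q_k\Big)_+,$$

and its last summand has the form allowed in (3.12). Remove that summand and the constant, and note that $\sum_{n\in\mathcal N}nn^T$ is three times the identity matrix. What remains of the vector $\hat p$ is

$$-(q_1+q_2)(1,1)+\sum_{n\in\mathcal N}\Big(F_n(n^Tq)-\frac B{12}n^Tq\Big)n,$$

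where the functions $F_n(t)$ are $-4L\,\mathrm{dist}(t,X_1)$, $-4L\,\mathrm{dist}(t,X_2)$, $\psi(t)+t$ and $\varphi(t)$.

Write $F_n(t)=\text{const}+k_0t+\sum_{i\ge1}k_i(t-e_i)_+$. Fix $B\ge4L+1$, independent of $Q$, with $B/12\ge\sum_{i\ge0}|k_i|$ for all four functions. When $i\ge1$ and $k_i>0$, substitute $(t-e_i)_+=t-e_i+(e_i-t)_+$. The coefficient of $t$ in $F_n(t)-Bt/12$ is then nonpositive, and $-t=-t_++(-t)_+$. So $F_n(t)-Bt/12$ is a constant plus a nonnegative combination of functions $-(t-e)_+$ and $(e-t)_+$. Consequently

$$\hat p_k(q)=C_k-q_1-q_2-\sum_jc_j(\ell_j(q))_+\,n_{jk},$$

with $c_j>0$, $\sum_jc_j=O(1)$, $e_j=O(Q)$ and $C_k=O(Q)$.

Put $a_0:=\max\{C_1,C_2,1\}$ and $\alpha_k:=a_0-C_k$. Apply Lemma 3.4 with $\bar q=2Q$ and tolerance $\xi/4$. Then $\bar a=O(Q)$, and for $q_1+q_2\ge1$,

$$|\tilde\pi_k(q)-\tilde u_k(q)+\Theta_k(q_k)|\le\xi/2,$$

where

$$\Theta_k(t):=\frac BQ\Big(Q^2-t\max\Big\{2Q-t,\ Q-\frac t4\Big\}\Big)+\frac{4Lt}Q\,\mathrm{dist}(t,X_k).$$

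The first term of $\Theta_k$ equals $\frac BQ\min\{(t-Q)^2,\frac14(t-2Q)^2\}$. So $\Theta_k=O(1/Q)$ on $X_k$, which gives (b).

For $t\ge Q$ we have $\Theta_k(t)\ge4L\,\mathrm{dist}(t,X_k)$. For $t=Q-z<Q$ we have $\mathrm{dist}(t,X_k)\le z+W$, and hence

$$\Theta_k(t)-4L\,\mathrm{dist}(t,X_k)\ge\frac zQ\big(Bz-4L(z+W)\big)\ge-\frac{4L^2W^2}Q.$$

This gives (a) when $q_1+q_2\ge1$. If $q_1+q_2<1$, then $\pi_k\le\bar a$, so $\tilde\pi_k\le-BQ+O(1)$. The right-hand side of (a) is at least $-4LQ-O(1)$. Since $B\ge4L+1$, (a) holds in this case too. All requirements are met by some $Q$ of polynomial size. □

We can now prove the main theorem.

*Proof of Theorem 2.5.* Apply Lemma 3.5 to the block game with $\xi:=\gamma/11$, and put $\varepsilon:=Q\xi$.

Given $\mu_k$, define a measure $\bar\mu_k$ on $X_k$ as follows. A point in a gap between two blocks is sent to the two ends of the gap, with the probabilities that preserve its mean. A point outside the convex hull of $X_k$ is sent to the nearest point of $X_k$. Points of $X_k$ stay fixed. The expected displacement is at most $2D_k$, where

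$$D_k:=\int\mathrm{dist}(\cdot,X_k)\,d\mu_k.$$

Let $\chi_i^k$ agree on $X_k$ with the function that defines the $i$-th weight in the block game. Extend it affinely across the gaps and by constants outside. These functions are positive on pairwise disjoint sets, and $\mu_k$ and $\bar\mu_k$ have the same weight vector. Admissible deviations in the market are defined through weight vectors, as before.

Fix $I$ and $J$, and suppose that no admissible deviation from $\mu$ gains more than $\varepsilon$. In terms of $\tilde\pi_k$, the gain is at most $\xi$. The deviation to $\bar\mu_k$ is admissible, and by (a) and (b) it gains at least $4LD_k-2LD_k-2\xi$. Hence $2LD_k\le3\xi$. For every admissible $\nu$ carried by $X_1$, properties (a)–(c) now give

$$\begin{aligned}u_1(\nu,\bar\mu_2)&\le\tilde u_1(\nu,\mu_2)+4\xi\le\tilde\pi_1(\nu,\mu_2)+5\xi\le\tilde\pi_1(\mu)+6\xi\\&\le\tilde u_1(\mu)-4LD_1+7\xi\le u_1(\bar\mu)+11\xi.\end{aligned}$$

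The same argument applies to player 2. So $\bar\mu$ satisfies the hypothesis of Lemma 3.3. Thus the weight vectors are nonzero and $(x,y)$ is a $\delta$-equilibrium relative to $(I,J)$. By the placement of the blocks and the bound $2D_2\le3\xi$,

$$\big|\Lambda(\mu)-\tfrac12-\tfrac12\bar\mu_2(\{2Q\})\big|\le2\xi .$$

Together with Lemma 3.3, this gives (2.1). Taking all rows and columns for $I$ and $J$ proves (i).

For (ii), let $\mathcal P_1$ be the set of probability measures whose weight vector $w$ satisfies

$$\sum_{i\notin I}w_i\le\tau\sum_iw_i,\tag{3.16}$$

and define $\mathcal P_2$ in the same way with $J$. These sets are nonempty, convex and weakly compact. The expected profits are continuous and affine in each measure. By the fixed point theorem in [8], the market restricted to $\mathcal P_1\times\mathcal P_2$ has an equilibrium $\mu$.

Every admissible deviation from $\mu$ stays in $\mathcal P_k$. By the preceding argument, $(x,y)$ is a $\delta$-equilibrium relative to $(I,J)$. Stability shows that (3.16) is strict for both generators. If some deviation outside $\mathcal P_k$ were profitable, a small step toward it would be profitable and would stay in $\mathcal P_k$. Hence $\mu$ is an equilibrium of the unrestricted market. □

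As a first example, let $R$ be the identity matrix, $C_{ij}=1-R_{ij}$ and $\delta=1/(2m)$. Every $\delta$-equilibrium satisfies $y_j\le x^Ty+\delta\le\min_ix_i+2\delta\le2/m$. So there are markets of size polynomial in $n$ in which every equilibrium strategy of generator 2 has at least $2^{n-1}$ points in its support.

## 4 Complexity Results

In this section we describe games with dyadic payoffs of polynomial length. They are scaled into $[0,1]$, together with the tolerance $\delta$, by a dyadic affine map of slope at most 1. The numbers of strategies are made equal to a common power of 2 by repeating strategies other than those labeled 0.

We use the following result of Fortnow and Lund.

**Theorem 4.1** ([7])**.** *Every language in EXP has a public-coin interactive proof system, with error at most $1/3$, whose verifier uses polynomial space and exponential time.*

In other words, an input word determines a controlled Markov chain. Its states $z\in\{0,1\}^l$ are the configurations of the verifier, where $l\ge1$ is polynomially bounded. In a nonhalting state $z$, the prover chooses a bit $b$, a fair bit $c$ is drawn, and the chain moves to a state $z_{bc}$ that is computable in polynomial time. From the initial state $z^*$, the chain halts within $2^l$ steps. The largest acceptance probability is at least $2/3$ if the word is in the language, and at most $1/3$ otherwise.

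**Theorem 4.2.** *It is EXP-hard to distinguish markets in which every equilibrium has $\Lambda\le0.51$ from markets in which every equilibrium has $\Lambda\ge0.72$. This holds for series-parallel networks and linear costs. In particular, no polynomial-time algorithm returns, for every such market, a number within $0.1$ of the load factor of some equilibrium.*

*Proof.* Fix a language in EXP and a word. Consider the following inequalities in unknowns $V(z)\ge0$:

$$\begin{cases}1-V(z)\le0, & z\text{ accepting},\\ \tfrac12V(z_{b0})+\tfrac12V(z_{b1})-V(z)\le0, & z\text{ nonhalting},\ b\in\{0,1\},\\ V(z^*)-\tfrac12\le0.\end{cases}\tag{4.1}$$

If the word is not in the language, the largest acceptance probabilities from the states $z$ solve (4.1), and they lie in $[0,1]$.

Suppose that the word is in the language and that all left-hand sides are at most $\omega\ge0$. Under any prover, the expectation of $V$ grows by at most $\omega$ per step. Hence $\frac23\le\frac12+(2^l+2)\omega$, and so $\omega\ge\omega_0:=2^{-l-4}$.

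Define a zero-sum game. Its rows are the states and one extra row, and a mixed row strategy $x$ defines $V(z):=2^lx_z$. There is one column for each inequality in (4.1). It pays the column player the left-hand side, which is an affine function of $x$. An additional column 0 pays the constant $\omega_0/2$. Put $\delta:=\omega_0/200$. In any $\delta$-equilibrium, $y$ guarantees the value of the game up to $2\delta$. We consider two cases.

(a) The word is not in the language. Then the value is $\omega_0/2$. Against the above solution of (4.1), $y$ earns at most $y_0\omega_0/2$. Hence $y_0\ge0.98$.

(b) The word is in the language. Then the value $v$ is at least $\omega_0$. Against an optimal row strategy, $y$ earns at most $y_0\omega_0/2+(1-y_0)v\le v-y_0\omega_0/2$. Hence $y_0\le0.02$.

Apply Theorem 2.5. Since $\delta\le0.005$, (2.1) gives $\Lambda\ge0.72$ in case (a) and $\Lambda\le0.51$ in case (b), for every equilibrium. The last assertion follows from $\mathrm P\ne\mathrm{EXP}$. □

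We next ask whether generator 2 withholds capacity in some equilibrium. The game in the proof adapts the default-strategy construction of [4]; see [18] for NEXP-hardness results for circuit games.

**Theorem 4.3.** *Given a market and a rational $\varepsilon>0$, it is NEXP-complete to distinguish the following cases:*

(Y) *some exact equilibrium has $\Lambda\le0.51$;*

(N) *every $\varepsilon$-equilibrium has $\Lambda\ge0.72$.*

*Hardness holds for series-parallel networks and linear costs. In particular, deciding* (Y) *is NEXP-hard.*

*Proof.* We first show membership. Take the grids of Proposition 2.4, with mesh at most $\bar q_k/100$. Guess two distributions on the grids whose probabilities have polynomially many digits. Accept if $\Lambda\le0.6$ and no deviation to a grid point gains more than $\varepsilon/2$. This takes exponential time. In case (Y), a rounding of the equilibrium is accepted. Every accepted pair is an $\varepsilon$-equilibrium, so nothing is accepted in case (N).

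For hardness, we use the NEXP-complete problem of 3-coloring a simple graph whose adjacency relation is given by a circuit [16]. Let the graph have $g=2^l$ vertices, and put

$$\zeta:=2^{-8}g^{-2},\qquad\tau:=\zeta/2,\qquad\delta:=\tau^2/2.$$

In the following symmetric game, each player chooses either 0 or a triple $(v,c,w)$. Here $v$ is a vertex, $c$ is a color, and $w$ is a guess of the rival's vertex. Two triples *conflict* if they give one vertex different colors or give adjacent vertices the same color. Strategy 0 always earns $-\zeta$. A triple earns $-1$ against 0. Against $(v',c',w')$, the triple $(v,c,w)$ earns

$$-[\text{conflict}]+16g^2\big([w=v']-[w'=v]\big),$$

where brackets denote indicators. The sum of the two payoffs is never positive.

Fix any assignment of colors to vertices, and let $I=J$ be the set of triples that agree with it. We claim that, in a $\delta$-equilibrium relative to $(I,J)$ with $x_0,y_0\le\frac14$,

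$$\text{each player names each vertex with probability at least }1/(2g).\tag{4.2}$$

Let $z_k$ be the probability that player $k$ chooses 0, and let $m_k\ge(1-z_k)/g$ be its largest vertex probability. The rival can name a uniformly random vertex with its assigned color and guess the most likely vertex. This earns at least $-1+16g^2(m_k-(1-z_k)/g)$. Adding over the two players gives

$$16g^2\sum_k\Big(m_k-\frac{1-z_k}g\Big)\le2+2\delta\le3.$$

Hence every vertex probability is at least $(1-z_k-\frac3{16})/g$, which proves (4.2).

Suppose that the graph is not 3-colorable, and let $(x,y)$ be a $\delta$-equilibrium. Each player earns at least $-\zeta-\delta\ge-2\zeta$. Adding the payoffs, we get

$$2\Pr(\text{conflict})+x_0(1-y_0)+y_0(1-x_0)\le4\zeta .$$

If $y_0\le0.9$, then $x_0\le40\zeta$ and $y_0\le8\zeta$, so (4.2) applies. Each player then uses, for each vertex, some color with probability at least $1/(6g)$. Since $1/(36g^2)>2\zeta$, no such choice of one player conflicts with such a choice of the other. So the two colorings coincide and are proper, a contradiction. Thus $y_0>0.9$, and Theorem 2.5(i) gives (N).

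Suppose that the graph has a proper coloring, and use it to define $I=J$. We show that $(I,J)$ is $(\tau,\delta)$-stable. Consider a $\delta$-equilibrium relative to $(I,J)$ in which each player has mass at most $\tau$ outside $I$. Let a player correct the color of each of its triples, and replace 0 by a uniformly random triple of $I$.

By (4.2), correcting a wrong color lowers the probability of conflict from at least $1/(2g)-\tau$ to at most $\tau$. Replacing 0 raises the payoff from $-\zeta$ to at least $-\tau$, because the guessing terms cancel in expectation. Each change gains at least $\tau$ per unit of mass. The new strategy is supported on $I$, so the total gain is at most $\delta$. Hence the mass outside $I$ is at most $\delta/\tau<\tau$, which proves stability.

By Theorem 2.5(ii), there is an exact equilibrium with $y_0<\tau$. By (2.1), case (Y) holds. □

For a market, the objectives in the EPEC are quadratic and its constraint functions are affine. So each of the C-, M- and S-stationarity systems of [9] defines a union of polyhedra of polynomial size. Whether such a system has a solution with $q_2\le0.51\,\bar q_2$ is therefore a question in NP. No system of this kind can answer the same question for equilibria.

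**Corollary 4.4.** *No polynomial-time procedure transforms every market into an instance of a problem in NP, such as a linear complementarity problem or a mixed-integer linear system, that is solvable exactly when* (Y) *holds. If such a procedure exists with polynomial equations and inequalities in real variables as its output, then $\mathrm{NEXP}=\mathrm{PSPACE}$.*

*Proof.* The first assertion follows from Theorem 4.3 and $\mathrm{NP}\ne\mathrm{NEXP}$. The second follows because the solvability of real polynomial systems is in PSPACE [2]. □

## 5 Conclusions

We have shown that the approximate equilibrium problems for two-generator markets and for two-player circuit games reduce to each other. As a result, even a rough estimate of expected output in a mixed equilibrium is EXP-hard, and detecting an equilibrium with low output is NEXP-hard. Mixed equilibria of these EPECs are thus provably harder to describe than their stationary points.

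The construction needs a meshed network and data of exponentially different magnitudes. If the tolerance is inverse polynomial relative to the capacities times the Lipschitz constants of the profits, then the game in Proposition 2.4 has only polynomially many strategies. We do not know the exact complexity in that regime, or on radial networks.
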